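\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{How Few Samples per Domain Can Guarantee\\ Domain Generalization?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees that a model performs well on most unseen domains usually require training domains large enough for their risks to be estimated. We determine what can be guaranteed without this requirement. A learner sees $N$ samples from each of $E$ random domains. On all but a $\gamma$ fraction of unseen domains, its risk must be within $\eps$ of the best worst-domain risk in a hypothesis class. For every class of VC dimension $d\ge2$, once $E$ exceeds $d/\gamma$ by logarithmic factors, we prove that the optimal $\eps$ is, up to universal constants,
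\[
\min\left\{1,\ \frac{\ln^2(1/\gamma)}{\sqrt N\,\min\{N,\ln(E/d)\}^{3/2}}\right\}.
\]
Hence order $\eps^{-1/2}$ samples per domain are necessary and, given enough domains, sufficient, although estimating one risk takes $\eps^{-2}$. We compute this threshold exactly and extend the law to quantile benchmarks. We also prove the corresponding law, for all $E$ and $N$, in reproducing kernel Hilbert spaces, where a polynomial-time gradient method with signed weights attains it.
\end{abstract}

\section{Introduction}
\label{sec1}

In domain generalization (DG), a model is trained on data from several domains and then deployed in others. A low risk on average over domains is a weak promise, since it allows the model to fail completely at some hospitals or for some users. \citet{eastwood} and \citet{dhs} therefore ask for a low risk on \emph{almost every} unseen domain. Their analyses assume that each training domain is large enough to estimate the risks of all hypotheses. Many applications instead offer numerous domains with a few samples each.

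Can DG still be guaranteed then? \citet{zhenga} raised this question and studied Structural Risk Minimization (SRM) in a reproducing kernel Hilbert space (RKHS). The resulting bound contains a source--target discrepancy that does not decrease with more data. \citet{zhengb} then asked how the required size $N$ of a domain depends on the number $E$ of domains. \citet{dgh} showed that $\widetilde O(d/(\gamma\eps^2))$ samples in total suffice for excess risk $\eps$ on a $1-\gamma$ fraction of domains, where $d$ is the VC dimension. These works do not determine the best guarantee for a given pair $(E,N)$, or the smallest $N$ that permits a given guarantee.

We answer both questions for randomly drawn domains. Theorem~\ref{thm:vc} gives the minimax excess risk of every VC class up to universal constants, outside a logarithmic window of values of $E$. As domains are added, the rate improves from $N^{-1/2}$ to $N^{-2}$ and then stops improving. Theorem~\ref{thm:exact} locates this limit exactly. For example, suppose that some hypothesis has error at most $20\%$ on every domain, and that we want at most $25\%$ on $95\%$ of unseen domains. Given enough domains, five samples per domain suffice, whatever the VC dimension. Four never suffice. Theorem~\ref{thm:rkhs} gives the minimax rate in an RKHS for all $E$ and $N$, with an efficient algorithm. The upper bounds rest on one construction: a statistic of the losses whose \emph{mean} detects a high risk, even though its value on a single domain says almost nothing.

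\section{Theoretical Results}
\label{sec2}

\subsection{Preliminaries}

A domain is a distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Source and target domains are drawn independently from an unknown distribution $\Pi$ over domains, and we assume no other relation between them. The source set is $D=\{Z_1,\dots,Z_E\}$, where $P_1,\dots,P_E\sim\Pi$ and $Z_i$ consists of $N$ independent samples from $P_i$. Hypotheses are deterministic maps on $\mathcal X$, and the usual measurability conditions are assumed.

The loss satisfies $\ell(h,z)\in[0,1]$ for $h$ in the class $\cH$, and $R_P(h)=\Ex_{z\sim P}\,\ell(h,z)$ is the risk on $P$. Define
\[
Q_\gamma(h)=\min\{t:\ \Pi(R_P(h)>t)\le\gamma\},\qquad \tau_\eta=\inf_{h\in\cH}Q_\eta(h).
\]
Thus $Q_\gamma(h)$ is the risk that $h$ guarantees on a $1-\gamma$ fraction of unseen domains, and $\tau_0$ is the best worst-domain risk.

\begin{definition}[Minimax Excess Risk]
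\label{def:minimax}
We write $\eps^*(E,N)$ for the infimum of all $\eps\ge0$ for which some learner $D\mapsto\hat h$ satisfies, for every $\Pi$,
\[
\Pr\big[Q_\gamma(\hat h)\le\tau_\eta+\eps\big]\ge 7/8 .
\]
The learner may be randomized, and $\hat h$ need not belong to $\cH$.
\end{definition}
\noindent\textbf{Remarks}. (a) The case $\eta=0$ is the goal of \citet{dhs}. For $\eta>0$, the benchmark is the quantile objective of \citet{eastwood}. (b) We have $\eps^*\le1$, and $\eps^*$ is non-increasing in $E$ and $N$.

Throughout, $0<\gamma\le1/10$ and $0\le\eta\le\gamma/2$, with $\ln(1/0)=\infty$. We set
\[
L=\ln(1/\gamma),\qquad \xi=\gamma/1000\ \ge\ e^{-4L}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\delta_z$ for the point mass at $z$, and $T_j$ for the Chebyshev polynomial, so that $T_j(\cos\theta)=\cos j\theta$ and $T_j(\cosh\theta)=\cosh j\theta$. The auxiliary lemmas are in the appendix.

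\subsection{Certificates and Bounds}

Replace each loss value by an independent bit with that mean; for the $0$--$1$ loss this changes nothing. On a domain $P$, these \emph{loss bits} of a fixed $h$ are independent Bernoulli variables with mean $R_P(h)$. We look for a statistic of the bits whose mean separates low risks from high risks. One sample per domain is held back for use in Theorem~\ref{thm:rkhs}.

\begin{definition}[Certificate]
Let $t\in[0,1]$ and $\eps>0$. For $\psi:\{0,1\}^{N-1}\to\mathbb R$, let $\phi(p)$ be its mean on independent Bernoulli$(p)$ bits. We call $\psi$ a $(t,\eps)$-certificate if, for all $p\in[0,1]$,
\begin{itemize}
\item[(C1)] $\phi(p)\ge0$ and $\eta\,\phi(p)\le\gamma/2$;
\item[(C2)] $\phi(p)\le\xi$ if $p\le t$, and $\phi(p)\ge15/16$ if $p\ge t+\eps$;
\item[(C3)] in the case $\eta=0$, also $(t-p)\,\phi(p)\le\xi\eps$.
\end{itemize}
\end{definition}
\noindent\textbf{Remarks}. Only the mean $\phi$ must be non-negative. The statistic $\psi$ may take large values of both signs, and the next result trades their size against $\eps$.

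\begin{theorem}
\label{thm:cert}
There is a universal constant $A\ge6000$ such that the following holds for all $N\ge2$ and $t\in[0,1]$.
\begin{itemize}
\item[(a)] If $\eps\ge A\sqrt{L/N}$, there is a $(t,\eps)$-certificate with values in $\{0,1\}$.
\item[(b)] Let $AL\le K\le N$ and $J=\min\{K,\ln(1/\eta)\}$. If $\eps\ge AL^2/(J\sqrt{NK})$, there is a $(t,\eps)$-certificate with $|\psi|\le e^{K/10}$.
\end{itemize}
\end{theorem}
\begin{proof}
We take $A$ large enough for each estimate below.

(a) Let $n=N-1$, and let $\psi$ indicate that the average of the bits exceeds $t+\eps/2$. We have $e^{-n\eps^2/2}\le\xi$ and $2n\eps^2\ge1$. Hoeffding's inequality gives $\phi(p)\ge1-\xi$ for $p\ge t+\eps$, and
\[
\phi(t-x)\le e^{-2n(x+\eps/2)^2}\le\xi e^{-2n\eps x}\qquad(0\le x\le t).
\]
Since $\phi\le1$ and $xe^{-2n\eps x}\le1/(2n\eps)\le\eps$, all three conditions follow.

(b) \emph{Step 1: blocks.} Form $m=\lfloor K/40\rfloor$ disjoint blocks of $n=\lfloor(N-1)/m\rfloor$ bits. Then $m\ge K/50$ and $n\ge N/K$. Applying Lemma~\ref{lem:block} to each block gives independent variables $b_1,\dots,b_m\in[0,1]$ with a common mean $q=q(p)$, which is non-decreasing in $p$ and equals $1/2$ at $p=t$.

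\emph{Step 2: amplification.} Put $j=\lfloor J/100\rfloor$ if $J\ge6000L$, and $j=\lceil30000L\rceil$ otherwise. Since $L\le J\le K$, in both cases $j\asymp J$ and $2j\le m$. Let $r$ be the largest odd integer not exceeding $m/(2j)$. Then $r\ge m/(6j)$, so
\begin{equation}
\label{eq:gain}
r\sqrt n\,\eps\ \gtrsim\ \frac KJ\sqrt{\frac NK}\cdot\frac{AL^2}{J\sqrt{NK}}=\frac{AL^2}{J^2}.
\end{equation}
Let $u=v_r(2q-1)\in[-1,1]$, with $v_r$ from Lemma~\ref{lem:poly}(a). This is a polynomial in $q$ of degree $2r-1$. By Lemmas~\ref{lem:block} and~\ref{lem:poly}(a), $u$ has the sign of $p-t$, and
\begin{equation}
\label{eq:u}
|u|\ge\tfrac1{30}\min\{1,\ r\sqrt n\,|p-t|\}.
\end{equation}

\emph{Step 3: separation.} We choose a polynomial $F$ of degree at most $2rj\le m$ such that $\phi(p)=F(q(p))$ satisfies (C1)--(C3).

If $J<6000L$, then $\eta>0$, so (C3) is void. Take
\[
F(q)=\Pr\big[\Bin(j,(1+u)/2)>j(1/2+1/120)\big]\in[0,1].
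\]
By \eqref{eq:gain}, $r\sqrt n\,\eps\ge1$, so $u\ge1/30$ for $p\ge t+\eps$. Condition (C1) is clear, and (C2) follows from Hoeffding's inequality because $e^{-j/7200}\le\xi$.

If $J\ge6000L$, take
\[
F(q)=\xi\,q\,G_j(u),
\]
with $G_j$ from Lemma~\ref{lem:poly}(b). On $[0,1]$ we have $0\le F\le\xi6^j\le\xi e^J$, which gives (C1). For $p\le t$, we have $G_j(u)\le1$ and hence $\phi(p)\le\xi$. Next, $j\ge55L$, and \eqref{eq:gain} gives $r\sqrt n\,\eps\ge3000L^2/j^2$. For $p\ge t+\eps$, Inequality~\eqref{eq:u} therefore gives $u\ge100L^2/j^2$. Then $G_j(u)\ge2/\xi$ and $\phi(p)\ge1$, which proves (C2).

For (C3), let $\eta=0$, so that $J=K$, and let $x=t-p>0$. If $x\le n^{-1/2}$, then $|u|\ge\sqrt n\,x/30$. Otherwise $|u|\ge1/30$, and $xq\le n^{-1/2}$ by Lemma~\ref{lem:block}. In either case, the bound $G_j(u)\le1/(j^2|u|)$ yields
\[
x\,\phi(p)\le\frac{30\,\xi}{j^2\sqrt n}\lesssim\frac{\xi}{K^{3/2}\sqrt N}\le\frac{\xi\eps}{A},
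\]
and (C3) follows.

\emph{Step 4: the statistic.} Write $F(q)=\sum_{i=0}^m a_iq^i$ and set $\psi=\sum_{i=0}^m a_i\,b_1\cdots b_i$. By independence, the mean of $\psi$ is $F(q(p))$. In both cases $|F|\le6^{m/2}$ on $[0,1]$. Lemma~\ref{lem:bern}, in the variable $2z-1$, gives $|F(z)|\le11^m6^{m/2}\le27^m$ for complex $|z|=2$. Cauchy's estimate gives $|a_i|\le2^{-i}27^m$, so $|\psi|\le2\cdot27^m\le e^{4m}\le e^{K/10}$.
\end{proof}
\noindent\textbf{Remarks}. For $\eta=0$, the blocks turn a risk gap $\eps$ into a gap $\eps\sqrt{N/K}$ in $q$. A Chebyshev polynomial of degree $K$ detects a gap $L^2/K^2$ at the end of an interval. Equating the two explains the exponent $3/2$.

Certificates lead to the following \emph{selection rule}. Let $\eps<1$ and $\cT=\{0,\eps,2\eps,\dots\}\cap[0,1]$. For each $t\in\cT$, fix a $(t,\eps)$-certificate $\psi_t$ with mean $\phi_t$, and a candidate set $\cH_t\subseteq\cH$. Let $\hat S_t(h)$ be the average, over the source domains, of $\psi_t$ applied to the first $N-1$ loss bits of $h$. Accept a pair $(t,h)$ with $h\in\cH_t$ if $\hat S_t(h)\le3\gamma/4$. Output the hypothesis of an accepted pair with the smallest $t$, or any member of $\cH$ if no pair is accepted.

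The mean of $\hat S_t(h)$ is $S_t(h)=\Ex_{P\sim\Pi}\,\phi_t(R_P(h))$. By (C1), (C2) and Markov's inequality,
\begin{equation}
\label{eq:sound}
Q_\eta(h)\le t\ \Rightarrow\ S_t(h)\le\tfrac58\gamma,
\qquad
S_t(h)\le\tfrac78\gamma\ \Rightarrow\ Q_\gamma(h)\le t+\eps .
\end{equation}
Call the data \emph{good} if all candidate pairs with $S_t(h)\le5\gamma/8$ are accepted and all those with $S_t(h)>7\gamma/8$ are rejected. Suppose that the candidate pairs produce at most $W$ vectors of certificate values on any $2E$ domain samples. Lemma~\ref{lem:uc}, with $u=\sqrt\gamma/8$ or $u=\gamma/8$, gives
\begin{equation}
\label{eq:good}
\Pr[\text{not good}]\le8We^{-\Lambda/2048},\qquad
\Lambda=\begin{cases}E\gamma&\text{for the certificates in (a)},\\ E\gamma^2e^{-K/5}&\text{for the certificates in (b)}.\end{cases}
\end{equation}

The lower bounds use a counterpart of Theorem~\ref{thm:cert}: at the same scale, there are two populations of coins that can hardly be told apart.

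\begin{theorem}
\label{thm:pair}
Let $L\le K\le N$ and $J=\min\{K,\ln(1/\eta)\}$. There are a number $\Delta\asymp L^2/(J\sqrt{NK})$ with $\Delta\le\sqrt{K/N}/100$, and probability measures $\mu,\nu$ on $[0.49,0.51]$, such that
\[
\mu(p>\tfrac12)\le\eta,\qquad \nu(p>\tfrac12+\Delta)\le\eta,\qquad \nu(p=\tfrac12+\Delta)\ge9\gamma .
\]
Moreover, the laws of $N$ flips of a coin with bias $p\sim\mu$ and with bias $p\sim\nu$ are within $e^{-2K}/16$ in total variation, and they are equal if $K=N$.
\end{theorem}
\begin{proof}
Let $m=\lceil K\rceil$ and $s=L^2/(176^2JK)\in(0,1)$. Embed the real polynomials of degree at most $m$ in $C[-1,0]\oplus C[0,1]$, with the maximum norm, by $f\mapsto(f,\eta f)$. By Lemma~\ref{lem:extra}, the functional $f\mapsto9\gamma f(s)$ has norm at most one. The Hahn--Banach and Riesz theorems give signed measures $\omega_1$ on $[-1,0]$ and $\omega_2$ on $[0,1]$ with $\|\omega_1\|+\|\omega_2\|\le1$ and
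\[
9\gamma f(s)=\int f\,d\omega,\qquad \omega=\omega_1+\eta\omega_2,
\]
for all such $f$. In particular, $\|\omega\|\le1$ and $|\omega|((0,1])\le\eta$. With $a=1-\|\omega^+\|$, set
\[
\mu_0=\omega^++a\delta_0,\qquad\nu_0=\omega^-+9\gamma\delta_s+a\delta_0 .
\]
These are probability measures with equal moments up to order $m$. Let $\rho=\sqrt{K/N}$, let $\mu,\nu$ be their images under $x\mapsto1/2+\rho x/100$, and let $\Delta=\rho s/100$. The three displayed conditions hold.

Fix an event for $N$ flips, and let $f(p)$ be its probability under bias $p$. This polynomial satisfies, for complex $z$,
\[
|f(z)|\le(|z|+|1-z|)^N\le(1+4|z-\tfrac12|^2)^{N/2}.
\]
Hence $|f|\le e^{2K}$ on the circle $|z-1/2|=\rho$. On the supports of $\mu$ and $\nu$, Cauchy's estimate shows that $f$ differs from its Taylor polynomial of degree $m$ at $1/2$ by at most $e^{2K}\sum_{i>m}100^{-i}\le e^{-2K}/99$. That Taylor polynomial has the same integral under $\mu$ and $\nu$, which gives the total variation bound. If $K=N$, it equals $f$.
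\end{proof}

We can now state the main result.

\begin{theorem}[Minimax Law for VC Classes]
\label{thm:vc}
There is a universal constant $C$ with the following property. Let $\cH$ be any class of $\{\pm1\}$-valued classifiers with VC dimension $2\le d<\infty$, under the $0$--$1$ loss. If $E\ge C(d/\gamma)\ln^2(N/\gamma)$, then
\[
\eps^*(E,N)\asymp\min\left\{1,\frac{L^2}{J\sqrt{NK}}\right\},\qquad K=\min\{N,\ln(E/d)\},\quad J=\min\{K,\ln(1/\eta)\}.
\]
The lower bound holds whenever $E\ge d/\gamma$. If $E\le d/(40\gamma)$, then $\eps^*(E,N)=1$ for every $N$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $\eps=A^3L^2/(J\sqrt{NK})$. We may assume $\eps<1$, which forces $N\ge2$. Run the selection rule with $\cH_t=\cH$. If $K<AL$, then $\eps\ge A\sqrt{L/N}$, and we use Theorem~\ref{thm:cert}(a). Otherwise we use Theorem~\ref{thm:cert}(b).

Let $x=E/d$. Since $|\cT|\le2N^2$, Sauer's lemma gives $W\le2N^2(2exN)^d$, so $\ln W\le3d\ln(xN)$. We compare this with $\Lambda$.
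\begin{itemize}
\item If $K<AL$, then $\Lambda/d=\gamma x$. The ratio $\gamma x/\ln(xN)$ increases with $x$. At the smallest allowed $x$, it is at least $C\ln^2(N/\gamma)/(\ln C+3\ln(N/\gamma))$.
\item If $K\ge AL$, then $e^K\le x$ and $\gamma\ge x^{-1/20}$. Thus $\Lambda/d\ge x^{0.7}$, whereas $\ln(xN)\le2\sqrt x$ and $x\ge C$.
\end{itemize}
For large $C$, Inequality~\eqref{eq:good} shows in both cases that the data are good with probability at least $1-e^{-3d}$.

Let $t$ be the smallest multiple of $\eps$ that exceeds $\tau_\eta$. If $t>1$, any output has $Q_\gamma(\hat h)\le\tau_\eta+\eps$. Otherwise some $h\in\cH$ has $Q_\eta(h)\le t$. On good data, \eqref{eq:sound} shows that $(t,h)$ is accepted and that the output satisfies $Q_\gamma(\hat h)\le t+\eps\le\tau_\eta+2\eps$.

\emph{Lower bound.} Let $E\ge d/\gamma$. At $N=\lceil L\rceil$ the claimed rate is at least $1/4$, so by monotonicity we may assume $N\ge L$. Take $\mu,\nu,\Delta$ from Theorem~\ref{thm:pair}. Let $n=d-1$, let $x_0,\dots,x_n$ be shattered by $\cH$, and fix $\beta\in(0,1/2]$. For $\theta\in\{\pm1\}^n$, draw
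\begin{equation}
\label{eq:draw}
i\in[n]\text{ and }y\in\{\pm1\}\text{ uniformly},\qquad p\sim\nu\text{ if }y=\theta_i,\quad p\sim\mu\text{ otherwise}.
\end{equation}
Let $\Pi_\theta$ be the law of the domain
\[
P=\beta\Delta\,\delta_{(x_i,y)}+\beta p\,\delta_{(x_0,-1)}+(1-\beta\Delta-\beta p)\,\delta_{(x_0,1)} .
\]
Every classifier $f$ has $R_P(f)\ge\beta(p+\Delta\mathbf 1\{f(x_i)\ne y\})$, with equality if $f(x_0)=1$. A hypothesis with values $1,\theta_1,\dots,\theta_n$ at $x_0,\dots,x_n$ therefore shows that $\tau_\eta\le\beta(1/2+\Delta)$. In contrast, suppose that $f(x_i)\ne\theta_i$ for at least $n/4$ indices. Then $R_P(f)\ge\beta(1/2+2\Delta)$ with probability at least $\frac14\cdot\frac12\cdot9\gamma>\gamma$, so $Q_\gamma(f)\ge\tau_\eta+\beta\Delta$.

Given $(i,y)$, a sample of size $N$ from $P$ can be simulated from $N$ flips of a coin with bias $p$. Changing one coordinate of $\theta$ thus changes the law of one domain sample by at most $e^{-2K}/(16n)$ in total variation. This is at most $1/(4E)$ if $K=\ln(E/d)$, and there is no change if $K=N$. Lemma~\ref{lem:assouad}, with $\hat\theta_i=\hat h(x_i)$, gives $\eps^*\ge\beta\Delta$, because $1/6>1/8$. Take $\beta=1/2$.

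Finally, let $E\le d/(40\gamma)$. With probability $5\gamma$, let the domain be $\delta_{(x_i,\theta_i)}$ for a uniform $i\in[n]$, and otherwise let it be $\delta_{(x_0,1)}$. Then $\tau_\eta=0$, while $n/4$ wrong labels force $Q_\gamma=1$. Lemma~\ref{lem:assouad} applies because $5\gamma/n\le1/(4E)$.
\end{proof}
\noindent\textbf{Remarks}. (a) The learner is proper and does not know $\tau_\eta$. (b) The upper bound uses only that the VC dimension is at most $d$, so replacing $d$ by $d+\ln(1/\delta)$ gives confidence $1-\delta$. (c) Since $\beta$ is free, the lower bound persists, multiplied by $\beta$, under the promise $\tau_\eta\le\beta$.

For $\eta=0$, the law has the floor $L^2/N^2$, which no number of domains can lower. This floor can be found exactly.

\begin{theorem}[Exact Threshold]
\label{thm:exact}
Let $\cH$ be as in Theorem~\ref{thm:vc}, and let $\tau,\eps>0$ with $2\tau+\eps<1$. Consider all $\Pi$ for which some $h\in\cH$ has $Q_0(h)\le\tau$, and set
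\[
N_*=\frac{\arccosh(\gamma^{-1/2})}{\arcsinh\sqrt{\eps/\tau}} .
\]
If $N>N_*$, some learner achieves $Q_\gamma(\hat h)\le\tau+\eps$ with probability tending to one as $E\to\infty$, uniformly over these $\Pi$. If $N<N_*$, then for every $E$, every learner fails to do so with probability at least $1/2$ for one of these $\Pi$.
\end{theorem}
\begin{proof}
Let $\phi(p)=(1+T_N(2p/\tau-1))/2$. It lies in $[0,1]$ on $[0,\tau]$, and $\phi(\tau\cosh^2\theta)=\cosh^2(N\theta)$. Hence $\phi$ increases on $[\tau,\infty)$, and $\phi(\tau+\eps)-1/\gamma$ has the sign of $N-N_*$.

Let $N>N_*$. Replacing each power $p^i$ in $\phi$ by the product of the first $i$ loss bits gives a bounded statistic with mean $\phi(R_P(h))$. Let $\hat h\in\cH$ minimize its average over the source domains. By Sauer's lemma and Lemma~\ref{lem:uc}, $\Ex_{P\sim\Pi}\,\phi(R_P(\hat h))\le1+o(1)$ with probability $1-o(1)$, uniformly in $\Pi$. By Markov's inequality, for large $E$,
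\[
\Pi(R_P(\hat h)>\tau+\eps)\le\frac{1+o(1)}{\phi(\tau+\eps)}\le\gamma .
\]

Let $N<N_*$. Choose $t\in(\tau+\eps,1-\tau)$ with $\phi(t)<1/\gamma$. Lagrange interpolation at the nodes $p_i=\tau(1+\cos(i\pi/N))/2$, $0\le i\le N$, gives weights $w_i>0$ such that
\[
f(t)=\sum_{i=0}^N(-1)^iw_if(p_i)\qquad\text{whenever }\deg f\le N.
\]
Taking $f=\phi$ gives $\sum_{i\text{ even}}w_i=\phi(t)$. Consequently,
\[
\mu=\frac1{\phi(t)}\sum_{i\text{ even}}w_i\delta_{p_i},\qquad
\nu=\frac1{\phi(t)}\Big(\delta_t+\sum_{i\text{ odd}}w_i\delta_{p_i}\Big)
\]
are probability measures with equal moments up to order $N$. Here $\mu$ is supported on $[0,\tau]$, and $\nu(\{t\})>\gamma$. For two shattered points $x_0,x_1$, define
\begin{equation}
\label{eq:pab}
P_{a,b}=a\,\delta_{(x_1,-1)}+b\,\delta_{(x_1,1)}+(1-a-b)\,\delta_{(x_0,1)} .
\end{equation}
Let $\Pi_+$ draw $(a,b)\sim\mu\otimes\nu$, and let $\Pi_-$ draw $(a,b)\sim\nu\otimes\mu$. The probability of any sample of size $N$ is a polynomial in $(a,b)$ of degree at most $N$. Hence $D$ has the same law under $\Pi_+$ and $\Pi_-$. Under $\Pi_\pm$, a hypothesis with $h(x_0)=1$ and $h(x_1)=\pm1$ has $Q_0(h)\le\tau$, while every classifier with the other label at $x_1$ has $Q_\gamma\ge t$. In one of the two cases, the learner picks the wrong label with probability at least $1/2$.
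\end{proof}
\noindent\textbf{Remarks}. (a) The threshold does not depend on $\cH$. As $\eps\to0$, it is asymptotic to $\arccosh(\gamma^{-1/2})\sqrt{\tau/\eps}$. (b) For $\tau=0.2$ and $\eps=\gamma=0.05$, we get $N_*\approx4.53$, which is the example in Section~\ref{sec1}.

We now turn to the hypothesis spaces considered by \citet{zhenga}. Here the dimension may be infinite, and the certificates serve as weights in a gradient method.

\begin{theorem}[Minimax Law in an RKHS]
\label{thm:rkhs}
Let $\cH$ be the unit ball of an RKHS whose kernel satisfies $k(x,x)\le1$. Let $\ell(h,(x,y))=c(h(x),y)$, where $c(\cdot,y)$ is convex, is $1$-Lipschitz and maps $[-1,1]$ into $[0,1]$. Let $\eta=0$. For all $E,N\ge1$,
\[
\eps^*(E,N)\lesssim\min\left\{1,\ \frac1{\sqrt{\gamma E}}+\frac{L^2}{\sqrt N\,K^{3/2}}\right\},\qquad K=\min\Big\{N,\ \ln\Big(\frac1\gamma+\frac EN\Big)\Big\}.
\]
This is attained with a number of arithmetic operations and of kernel, loss and subgradient evaluations that is polynomial in $E$ and $N$. The reverse inequality holds for $\mathcal Y=\{-1,0,1\}$ and $c(a,y)=|a-y|/2$, whenever there are points $x_0,x_1,\dots$ with $k(x_i,x_j)=\mathbf 1\{i=j\}$.
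\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\eps=B\big((\gamma E)^{-1/2}+L^2N^{-1/2}K^{-3/2}\big)$ for a large universal constant $B\ge A^3$. We may assume $\eps<1$, so that $E,N\ge2$. As before, we use Theorem~\ref{thm:cert}(a) if $K<AL$, and Theorem~\ref{thm:cert}(b) otherwise. In both cases, the quantity in \eqref{eq:good} satisfies
\begin{equation}
\label{eq:Lambda}
\Lambda\ge B^2/\eps^2 .
\end{equation}
This is immediate in the first case. In the second, $\gamma\ge e^{-K/20}$ and $E/N\ge e^K-1/\gamma\ge e^K/2$, so $\eps^2\Lambda\ge B^2e^{0.7K}/(2K^3)\ge B^2$.

For each $t\in\cT$, make one pass over the first $n=\lfloor E/2\rfloor$ domains:
\begin{equation}
\label{eq:sgd}
h_1=0,\qquad h_{i+1}=\mathrm{Proj}_{\cH}(h_i-\lambda w_ig_i).
\end{equation}
The weight $w_i$ is $\psi_t$ applied to the first $N-1$ loss bits of $h_i$ on $Z_i$. The direction $g_i$ is a subgradient of the loss at $h_i$ on the last sample of $Z_i$, with $\|g_i\|\le1$. Let $\cH_t=\{h_I\}$ for a uniformly random $I\in[n]$. Then run the selection rule on the remaining domains. Since $|\cT|\le2/\eps\le\sqrt E$ and the certificates are explicit, the cost is polynomial.

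Let $t$ be the smallest multiple of $\eps$ that exceeds $\tau_0+\eps$. If $t>1$, any output has $Q_\gamma(\hat h)\le\tau_0+2\eps$. Otherwise, choose $h^\circ\in\cH$ with $R_P(h^\circ)\le t-\eps$ almost surely, and consider the pass for this $t$. Given $h_i$ and $P_i$, the variables $w_i$ and $g_i$ are independent, and $w_i$ has mean $\phi_t(p)\ge0$, where $p=R_{P_i}(h_i)$. Convexity and (C3) give
\[
\Ex\big[w_i\langle g_i,h_i-h^\circ\rangle\mid h_i,P_i\big]\ge\phi_t(p)\,(p-t+\eps)\ge\eps\,(\phi_t(p)-\xi).
\]
Also,
\[
\|h_{i+1}-h^\circ\|^2\le\|h_i-h^\circ\|^2-2\lambda w_i\langle g_i,h_i-h^\circ\rangle+\lambda^2w_i^2 .
\]
Taking expectations and summing over $i$, we find that $\bar S=\Ex\,S_t(h_I)$ satisfies
\[
\bar S\le\xi+\frac1{2\lambda\eps n}+\frac{\lambda}{2\eps}\,\Ex\,w_I^2 .
\]
If $K<AL$, then $\Ex\,w_I^2=\bar S$, and $\lambda=\eps$ gives $\bar S\le2\xi+1/(\eps^2n)$. Otherwise, $\lambda=e^{-K/10}/\sqrt n$ gives $\bar S\le\xi+e^{K/10}/(\eps\sqrt n)$. By \eqref{eq:Lambda} and $n\ge E/3$, both bounds are at most $3\xi$. Since $S_t\ge0$, Markov's inequality gives $S_t(h_I)\le5\gamma/8$ with probability at least $0.99$.

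Condition on the candidates. By \eqref{eq:good} with $W\le2/\eps$ and at least $E/2$ domains, the remaining data fail to be good with probability at most $16\eps^{-1}\exp(-B^2/(4096\eps^2))\le0.01$. Outside the two failure events, $(t,h_I)$ is accepted, and \eqref{eq:sound} gives $Q_\gamma(\hat h)\le t+\eps\le\tau_0+3\eps$.

\emph{Lower bound.} We treat the two terms separately. In both parts, $\hat\theta_i$ is the sign of $\hat h(x_i)$, with ties broken arbitrarily, so $\hat\theta_i\ne\theta_i$ implies $\theta_i\hat h(x_i)\le0$.

For the first term, let $n=\lceil20\gamma E\rceil$. With probability $5\gamma$, let the domain be $\delta_{(x_i,\theta_i)}$ for a uniform $i\in[n]$, and otherwise let it be $\delta_{(x_0,0)}$. The hypothesis $n^{-1/2}\sum_i\theta_ik(x_i,\cdot)$ shows that $\tau_0\le(1-n^{-1/2})/2$, whereas $n/4$ wrong signs force $Q_\gamma(\hat h)\ge1/2$. Since $5\gamma/n\le1/(4E)$, Lemma~\ref{lem:assouad} gives $\eps^*\ge1/(2\sqrt n)\gtrsim\min\{1,(\gamma E)^{-1/2}\}$.

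For the second term, we may again assume $N\ge L$. Take $\mu,\nu,\Delta$ from Theorem~\ref{thm:pair} with $\eta=0$, and let $n=\lfloor4/\Delta^2\rfloor\ge N/K$. Draw $(i,y,p)$ as in \eqref{eq:draw}, and set
\[
P=\tfrac12\delta_{(x_i,y)}+\tfrac p4\big(\delta_{(x_0,1)}+\delta_{(x_0,-1)}\big)+\tfrac{1-p}2\,\delta_{(x_0,0)} .
\]
Every real function $f$ has $4R_P(f)\ge1-yf(x_i)+p$. Equality holds for $\frac\Delta2\sum_i\theta_ik(x_i,\cdot)\in\cH$, so $4\tau_0\le3/2+\Delta/2$. If $n/4$ signs are wrong, then $4R_P(\hat h)\ge3/2+\Delta$ with probability at least $9\gamma/8$.

Given $(i,y)$, the sample can again be simulated from $N$ coin flips. If $K=N$, its law does not depend on $\theta$. Otherwise $E\le Ne^K$, and changing one coordinate of $\theta$ changes the law of one domain sample by at most $e^{-2K}/(16n)\le Ke^{-2K}/(16N)\le1/(4E)$. Lemma~\ref{lem:assouad} gives $\eps^*\ge\Delta/8$.
\end{proof}
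\noindent\textbf{Remarks}. (a) Other radii, kernel bounds and Lipschitz constants reduce to this case by rescaling. (b) The linear kernel on the unit ball of $\ell^2$ meets the condition for the lower bound. (c) When $w_i<0$, update~\eqref{eq:sgd} moves \emph{uphill} on that domain.

\subsection{Application}

The laws tell us how much data to collect from each domain. Let $\eps$ be smaller than a suitable universal constant. In the range of Theorem~\ref{thm:vc}, the necessary and sufficient domain size is
\[
N\asymp\frac L{\sqrt\eps}+\frac{L^4}{\eps^2\ln^3(E/d)}\quad(\eta=0),
\qquad
N\asymp\frac L\eps+\frac{L^2}{\eps^2\ln(E/d)}\quad(\eta=\gamma/2).
\]
The complexity of the class enters only through $E/d$, so it can be paid for entirely with more domains. Accuracy is different: additional domains reduce $N$ only polylogarithmically, and only down to a floor. In particular, the total sample size $EN$ does not determine the achievable guarantee.

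Certificates also give a form of SRM with an explicit penalty. Let $\cH_1,\cH_2,\dots$ have VC dimensions $2\le d_1<d_2<\cdots$. Let $\eps_j$ be the value of $\eps$ in the proof of Theorem~\ref{thm:vc} for $d=d_j$. Keep the indices $j$ that satisfy the condition on $E$ and have $\eps_j<1$. Among the accepted pairs of all these classes, choose one that minimizes $t+\eps_j$. The data are good for all classes with probability at least $1-\sum_je^{-3d_j}\ge7/8$, and on this event \eqref{eq:sound} gives
\[
Q_\gamma(\hat h)\le\min_j\Big\{\inf_{h\in\cH_j}Q_\eta(h)+2\eps_j\Big\}.
\]
By Theorem~\ref{thm:vc}, each penalty is optimal up to a universal factor.

\subsection{Discussion}

\noindent\textbf{Signed weights}. The pooled risk, the worst-group risk, empirical quantiles and the conditional value at risk are all symmetric, non-decreasing functions of the empirical domain risks. No objective of this kind reaches the floor $N^{-2}$ as $E\to\infty$.

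\begin{proposition}
Let $N\ge L$ and $0<\tau\le1/3$, and let $h_\pm(x_0)=1$ and $h_\pm(x_1)=\pm1$. There is a $\Pi$ with $Q_0(h_+)=\tau$ and $Q_\gamma(h_-)=\tau+\tau L/(3N)$ for which the following holds with probability tending to one as $E\to\infty$. Every symmetric, coordinatewise non-decreasing function of the $E$ empirical risks is at most as large at $h_-$ as at $h_+$.
\end{proposition}
\begin{proof}
In \eqref{eq:pab}, let $a=\tau$. Let $b=\tau(1+L/(3N))$ with probability $2\gamma$, and $b=0$ otherwise. Let $X_\pm$ count the errors of $h_\pm$ on one domain sample. For $1\le i\le N$,
\[
\frac{\Pr[X_-=i]}{\Pr[X_+=i]}\le2\gamma\Big(1+\frac L{3N}\Big)^N\le2\gamma^{2/3}<\frac12 .
\]
By the law of large numbers, with probability tending to one, fewer domains have $X_-\ge i$ than $X_+\ge i$ for every such $i$. The sorted empirical risks of $h_-$ are then coordinatewise at most those of $h_+$.
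\end{proof}

\noindent\textbf{Previous works}. \citet{dhs} characterize the number of domains by their domain shattering dimension, using $O((d+\ln(E/\delta))/\eps^2)$ samples in each domain. \citet{dgh} study the total number of samples for adversarially chosen domains and transfer their upper bound to random domains. The corner $E\approx d/\gamma$, $N\approx L/\eps^2$ of Theorem~\ref{thm:vc} has the same total order as their bound, and we do not claim that total as new. What is new is the tradeoff beyond this corner, its optimality, the exact threshold and the RKHS law. \citet{zhengb} derives, from upper bounds for an average-risk criterion, a requirement on $N$ that decreases like $1/E$ towards a floor proportional to $d$. For the criterion studied here, the decrease is polylogarithmic and the floor is free of $d$. Our proofs do not use the bounds of \citet{zhenga,zhengb}.

\noindent\textbf{Limitations}. Unlike \citet{zhenga}, we assume that domains are drawn at random; this is what removes the discrepancy term. Theorem~\ref{thm:vc} leaves open the window $d/\gamma\lesssim E\lesssim(d/\gamma)\ln^2(N/\gamma)$, and its learner need not be efficient. The two laws are worst-case over $\Pi$ and their constants are large. Only Theorem~\ref{thm:exact} gives the sharp dependence on the benchmark risk. Reaching the floor takes a number of domains exponential in $N$, which the lower bounds show to be unavoidable.

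\section{Related Works}

\noindent\textbf{Empirical Methods}: Invariant risk minimization \citep{irm}, worst-group training \citep{sagawa} and empirical quantile risk minimization \citep{eastwood} build their objectives from per-domain empirical losses. Update~\eqref{eq:sgd} is a reweighting method of a similar kind, with weights that are non-negative only on average. Its analysis adapts the standard one for projected gradient descent \citep{zinkevich}.

\noindent\textbf{Theoretical Methods}: \citet{blanchard} introduced DG with random domains for the average risk. \citet{aliak} and \citet{alon} study few samples per task in meta-learning, where the predictor is adapted to each new task. For one fixed hypothesis, our problem concerns a population of coins. \citet{tian} and \citet{vinayak} estimate such a population in Wasserstein distance at the rates $1/N$ and $1/\sqrt{N\ln E}$, which have the same form as our case $\eta=\gamma/2$. \citet{brennan} estimate the mass of a mixing distribution above a threshold. The pairing of unbiased polynomial estimators with moment-matching lower bounds comes from functional estimation \citep{lepski,wuyang}, and complex analysis is used for a related purpose by \citet{psw}. The square-root gain from Chebyshev polynomials is familiar from \citet{linial}. The scalar extremal problem behind Theorem~\ref{thm:exact} is a classical type of moment problem \citep{karlin}.

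\section{Conclusion}

DG can be guaranteed with far fewer samples per domain than are needed to estimate the risk on any one of them. We determined the optimal guarantee for VC classes and for RKHS balls, and found the exact domain size below which no number of domains helps. It remains open to close the logarithmic window in Theorem~\ref{thm:vc} and to find the corresponding laws for restricted families of domains.

\appendix
\section{}

This appendix contains the auxiliary results. Lemmas~\ref{lem:bern}--\ref{lem:assouad} are classical.

\subsection{Lemmas}

\begin{lemma}[Bernstein's lemma]
\label{lem:bern}
If $f$ is a polynomial of degree at most $m$, then for all $z\in\mathbb C$,
\[
|f(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^m\max_{[-1,1]}|f| .
\]
\end{lemma}
\begin{proof}
The classical form \citep[Section~5.5]{ransford} has the factor $|z+\sqrt{z^2-1}|^m$, with the branch of modulus at least one. The triangle inequality gives the stated form.
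\end{proof}

\begin{lemma}[Vapnik--Chervonenkis inequalities]
\label{lem:uc}
Suppose that a class $\mathcal F$ of functions produces at most $W$ value vectors on any $2E$ points. Let $\hat\Ex$ denote the average over $E$ i.i.d.\ points, and let $u>0$. If the functions are $\{0,1\}$-valued, then
\[
\Pr\Big[\exists f:\ |\hat\Ex f-\Ex f|>u\sqrt{\max\{\hat\Ex f,\Ex f\}}\Big]\le8We^{-Eu^2/4}.
\]
If instead $|f|\le M$ for all $f\in\mathcal F$, then $\Pr[\exists f:\ |\hat\Ex f-\Ex f|>u]\le4We^{-Eu^2/(32M^2)}$.
\end{lemma}
\begin{proof}
The first bound combines the two relative deviation inequalities in \citet[Theorem~5.1]{bbl}. The second is trivial if $Eu^2<8M^2$. Otherwise, symmetrization bounds the probability by twice the probability that two independent averages differ by more than $u/2$ for some $f$. Hoeffding's inequality for random swaps bounds the latter by $2We^{-Eu^2/(32M^2)}$.
\end{proof}

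\begin{lemma}[Assouad's argument]
\label{lem:assouad}
Let $\Pi_\theta$, $\theta\in\{\pm1\}^n$, be such that changing one coordinate of $\theta$ changes the law of one domain sample by at most $1/(4E)$ in total variation. For every estimator $\hat\theta(D)$, there is a $\theta$ under which $\hat\theta$ is wrong in at least $n/4$ coordinates with probability at least $1/6$.
\end{lemma}
\begin{proof}
Changing one coordinate changes the law of $D$ by at most $1/4$. For uniform $\theta$, each coordinate is therefore wrong with probability at least $3/8$. The fraction $V$ of wrong coordinates satisfies $3/8\le\Ex V\le1/4+(3/4)\Pr[V\ge1/4]$.
\end{proof}

\begin{lemma}[Block test]
\label{lem:block}
For $n\ge1$ and $t\in[0,1]$, there is a function $b:\{0,\dots,n\}\to[0,1]$ such that $q(p)=\Ex\,b(\Bin(n,p))$ is non-decreasing, $q(t)=1/2$, and
\[
|q(p)-\tfrac12|\ge\min\{\tfrac14,\ \sqrt n\,|p-t|/11\}.
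\]
Moreover, $q(t-x)\le1/(nx^2)$ whenever $n^{-1/2}\le x\le t$.
\end{lemma}
\begin{proof}
Let $a$ be an integer median of $\Bin(n,t)$. Set $b=0$ below $a$ and $b=1$ above $a$, and choose $b(a)$ so that $q(t)=1/2$. For $0<p<1$, let $X\sim\Bin(n,p)$ and $V=np(1-p)$. Differentiating the binomial probabilities gives
\[
q'(p)=\frac nV\operatorname{Cov}(b(X),X)=\frac nV\,\Ex[(b(X)-q)(X-a)]\ge\frac nV\min\{q,1-q\}\,\Ex|X-a| .
\]
Since $\Ex(X-np)^4\le3V^2+V$, H\"older's inequality gives $\Ex|X-np|\ge V/\sqrt{3V+1}$. Also, $\Ex|X-np|\le2\,\Ex|X-a|$. Thus $q'\ge0$, and wherever $q\in[1/4,3/4]$,
\[
q'(p)\ge\frac n{8\sqrt{3V+1}}\ge\frac{\sqrt n}{11}.
\]
Integrating from $t$ proves the first inequality.

A median is within one standard deviation of the mean, so $a\ge nt-\sqrt n/2$. For $p=t-x$ with $x\ge n^{-1/2}$, we get $a-np\ge nx/2$. Chebyshev's inequality then gives $q(p)\le\Pr[X\ge a]\le1/(nx^2)$.
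\end{proof}

\begin{lemma}[Two polynomials]
\label{lem:poly}
(a) For odd $r$, the polynomial
\[
v_r(y)=\frac1{2r}\int_0^y\Big(\frac{T_r(x)}x\Big)^2dx
\]
is odd, has degree $2r-1$, and satisfies $\frac15\min\{1,ry\}\le v_r(y)\le1$ on $[0,1]$.

(b) The polynomial $G_j(u)=(T_j(1+2u)-1)/(2j^2u)$ has degree $j-1$ and satisfies $0\le G_j\le6^j$ on $[-1,1]$. On $[-1,0]$, it is at most $\min\{1,1/(j^2|u|)\}$. If $100L^2/j^2\le u\le1$, then $G_j(u)\ge2/\xi$.
\end{lemma}
\begin{proof}
(a) For odd $r$, we have $|T_r(x)|=|\sin(r\arcsin x)|\le\min\{1,r|x|\}$, so the integral over $[0,1]$ is at most $2r$. For $0\le x\le1/r$, we have $rx\le r\arcsin x\le\pi/2$, so the integrand is at least $4r^2/\pi^2$. It remains to note that $2/\pi^2>1/5$.

(b) Direct substitution gives
\[
G_j(-\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2,\qquad
G_j(\sinh^2\theta)=\Big(\frac{\sinh j\theta}{j\sinh\theta}\Big)^2 .
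\]
The first identity proves the claims on $[-1,0]$. Since $T_j$ is convex on $[1,\infty)$, the function $G_j$ is non-decreasing on $[0,1]$, and $G_j(1)\le T_j(3)\le6^j$. If $\sinh\theta=10L/j\le1$, then $\theta\ge5L/j$. Using $L\ge\ln10$, we obtain
\[
G_j(100L^2/j^2)\ge\Big(\frac{\sinh5L}{10L}\Big)^2\ge e^{6L}\ge2/\xi .\qedhere
\]
\end{proof}

\begin{lemma}[Extrapolation]
\label{lem:extra}
Let $K\ge L$, $J=\min\{K,\ln(1/\eta)\}$ and $s=L^2/(176^2JK)$. Let $f$ be a polynomial of degree at most $\lceil K\rceil$ with $|f|\le1$ on $[-1,0]$ and $\eta|f|\le1$ on $[0,1]$. Then $|f(s)|\le1/(9\gamma)$.
\end{lemma}
\begin{proof}
The degree is at most $2K$. Lemma~\ref{lem:bern}, in the variable $2z+1$, gives $|f|\le(3+\sqrt{10})^{2K}\le e^{4K}$ on $[0,1]$. Together with the hypotheses, this shows $|f|\le e^{4J}$ on $[-1,1]$. Let $r=J/K\le1$. Since $r+\sqrt{r^2+1}\le e^r$, a second use of Lemma~\ref{lem:bern} gives $|f(z)|\le e^{6J}$ for $|z|\le r$.

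Consider $g(w)=f(rw^2)$ on the half-disk $\{|w|\le1,\ \operatorname{Re}w\ge0\}$. We have $|g|\le1$ on the vertical diameter and $|g|\le e^{6J}$ on the arc. The bounded harmonic function $H(w)=\frac4\pi\operatorname{Re}\arctan w$ equals $0$ on the diameter and $1$ on the arc, except at the corners $\pm i$. The function $\ln|g|-6JH$ is subharmonic and bounded above. By the maximum principle with finitely many exceptional boundary points \citep[Section~3.6]{ransford}, it is non-positive. Hence
\[
\ln|f(rw^2)|\le\frac{24}\pi Jw\le8Jw\qquad(0<w<1).
\]
Take $w=L/(176J)$, which is less than one because $J\ge L$. Then $rw^2=s$, and $\ln|f(s)|\le L/22\le L-\ln9$, since $L\ge\ln10$.
\end{proof}

\end{document}
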